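# Superdifferentiability without Proximal Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the norms for which the distance to every closed set is Fréchet superdifferentiable off the set, whether or not best approximations exist. For the same norms, the Moreau–Yosida approximates of all proper lower semicontinuous functions bounded below are Fréchet superdifferentiable everywhere. Such a norm forces the Banach–Saks property, and some spaces with that property have no such norm. We characterize the separable spaces which can be renormed in this way. They include the separable reflexive spaces which are asymptotically uniformly smooth or stable.

---

Let $X$ be a real Banach space with closed unit ball $B_X$. Let $h:\mathbb R_+\to\mathbb R_+$ be a nondecreasing $C^1$ function with $h(0)=0$ and $h(t)\to\infty$ as $t\to\infty$. For a proper lower semicontinuous (l.s.c.) function $f$ and $r>0$, Penot [11] studies the regularization

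$$f_r(w):=\inf_{x\in X}\big(f(x)+r^{-1}h(\|w-x\|)\big)$$

and the set $P_r^f(w)$ of points at which this infimum is attained. Each such point provides a translate of the kernel touching $f_r$ from above at $w$. For a smooth kernel, superdifferentiability of $f_r$ is therefore automatic wherever $P_r^f(w)$ is nonempty [11, Proposition 2.7]. However, $P_r^f(w)$ may be empty, even in a Hilbert space. We ask when superdifferentiability remains automatic without proximal points, and when this can be arranged by renorming.

Two kinds of results bear on this question. The first relies on uniformity. A uniformly Fréchet differentiable norm gives Fréchet supergradients of every distance function off the set, and a uniformly Gâteaux differentiable norm gives Hadamard supergradients (see [3, 13, 14]). Every separable space has a norm of the latter kind, whereas the former requires superreflexivity [5]. Results of the second kind show that proximal points exist densely or generically in reflexive spaces with a Kadec–Klee norm [4, 7, 11]. They say nothing about the remaining points. We know of no earlier Fréchet result valid for all closed sets and all outside points in a non-superreflexive space, and of no known obstruction among separable reflexive spaces.

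In Section 1 we show that the question does not depend on $h$ and amounts to the differentiability of the types of Krivine and Maurey [9]. One might then expect reflexivity to be the answer for separable spaces, as it is for the iterated limit version of uniform convexity studied by Odell and Schlumprecht [10]. It is not. The Banach–Saks property is necessary, and even this property is not sufficient (Section 2).

Our main result, Theorem 3.2, gives a necessary and sufficient condition for a separable space to have a suitable equivalent norm. The condition can be tested in any norm and involves no smoothness. We verify it for separable reflexive spaces which are asymptotically uniformly smooth or stable. When the types are strongly separable, it reduces to the absence of a certain array of vectors. Our norm is built from a square sum of seminorms on the dual, a classical device [5]. The idea of iterating a single failure of the desired property until it contradicts the structure of the space is used for convexity in [10].

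## 1. PRELIMINARIES

We fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and write $\operatorname{Lim}$ for limits along $\mathcal U$. A function $g$, finite at $w$, is *Fréchet superdifferentiable* at $w$ if, for some $w^*\in X^*$,

$$g(w+v)\le g(w)+w^*(v)+o(\|v\|).$$

As in [11], put $f_{r,w}(y):=f(w-y)+r^{-1}h(\|y\|)$. Its radius of essential minimization $\rho$ is the least value of $\liminf\|y_n\|$ over its minimizing sequences $(y_n)$. We call $w$ *admissible* if $f_r(w)$ and $\rho$ are finite and either $\rho>0$ or $h'(0)=0$. The last requirement only excludes the corner of the kernel. If $h(t)=t^2/2$ and $f$ is bounded below, every point is admissible. If $h(t)=t$ and $f$ is the indicator function of a closed set $C$, then $f_1$ is the distance function $d_C$ and the admissible points are those outside $C$.

A *type* on $X$ is a pointwise limit of a net of functions $\|\cdot+y\|$, with $y$ in a bounded set. Sequences suffice when $X$ is separable. Types are convex and $1$-Lipschitzian.

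**Definition 1.1.** The norm is *type smooth* if each type is Fréchet differentiable at every point where it is positive. Equivalently, the square of each type is Fréchet differentiable on $X$.

By translation, dilation and the usual criterion for convex functions, type smoothness fails exactly when there are a type $\tau$, some $\eta>0$ and nonzero vectors $v_m\to0$ such that

$$\tau(0)=1,\qquad \tau(v_m)+\tau(-v_m)-2\ge\eta\|v_m\|. \tag{1}$$

**Proposition 1.2.** *For any Banach space $X$ and any $h$ as above, the following are equivalent.*

(a) *The norm is type smooth.*

(b) *For each proper l.s.c. $f$ and each $r>0$, the function $f_r$ is Fréchet superdifferentiable at every admissible point.*

(c) *For each nonempty closed set $C$, the function $d_C$ is Fréchet superdifferentiable at every point of $X\setminus C$.*

*Proof.* (a)⇒(b). Take a minimizing sequence $(y_n)$ of $f_{r,w}$ with $\|y_n\|\to\rho$, and put $\tau:=\operatorname{Lim}_n\|\cdot+y_n\|$. From $f_r(w+v)\le f(w-y_n)+r^{-1}h(\|v+y_n\|)$ we obtain

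$$f_r(w+v)\le f_r(w)+r^{-1}\big(h(\tau(v))-h(\tau(0))\big).$$

If $\rho>0$, the right side is differentiable at $v=0$ by (a). If $\rho=0$, it is differentiable there because $\tau=\|\cdot\|$ and $h'(0)=0$.

(b)⇒(c). Let $w\notin C$, and choose $\rho>0$ with $h'(\rho)>0$. After a dilation we may assume that $d_C(w)=\rho$. For the indicator function $f$ of $C$, the point $w$ is admissible and $f_1=h\circ d_C$. It remains to compose with the increasing $C^1$ local inverse of $h$.

(c)⇒(a). Suppose (1) holds, with $\|v_m\|$ decreasing and at most $1/4$. Choose unit vectors $y_n$ such that

$$\|y_n\pm v_m\|\ge\tau(\pm v_m)-\|v_n\|\qquad(m\le n).$$

Put $z_n:=(1+4\|v_n\|)y_n$, and let $C$ be the closure of $\{-z_n:n\in\mathbb N\}$. Then $d_C(0)=1$. For $\|v\|\le1/4$ we have

$$\|z_n+v\|\ge(1+4\|v_n\|)\|y_n+v\|-4\|v_n\|\|v\|\ge\|y_n+v\|+2\|v_n\|.$$

For $n\ge m$ this gives $\|z_n\pm v_m\|\ge\tau(\pm v_m)$. For $n<m$ it gives $\|z_n\pm v_m\|\ge1+\|v_m\|\ge\tau(\pm v_m)$. Thus

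$$d_C(v_m)+d_C(-v_m)-2d_C(0)\ge\eta\|v_m\|,$$

which rules out a Fréchet supergradient at $0$. ∎

We also need types of several vectors. For $z=(z(1),\dots,z(k))\in B_X^k$, put

$$\tau_z(x,t):=\Big\|x+\sum_{i\le k}t_iz(i)\Big\|\qquad(x\in X,\ t\in\mathbb R^k).$$

Let $\mathcal T_k$ be the closure of these seminorms in the topology of pointwise convergence. It is compact, and it is metrizable if $X$ is separable. The only element of $\mathcal T_0$ is the norm. For $\tau\in\mathcal T_k$, $u\in B_X$ and $A\subset\mathcal T_k$, set

$$\tau^u(x,t,\mu):=\tau(x+\mu u,t),\qquad A^+:=\overline{\{\tau^u:\tau\in A,\ u\in B_X\}}\subset\mathcal T_{k+1}.$$

For $\delta>0$, let $L_\delta$ consist of those $\tau\in\bigcup_k\mathcal T_k$ for which

$$\tau(x,t)\ge\delta\sum_i t_i\qquad\text{for all }x\in X,\ t\ge0.$$

**Definition 1.3.** A *$\delta$-scheme* is a family of closed, possibly empty, sets $A_s\subset\mathcal T_{|s|}$, indexed by the finite sequences $s$ of positive integers, such that

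$$A_\varnothing=\mathcal T_0,\qquad A_s^+\cap L_\delta=\bigcup_{i}A_{s,i}.$$

It *terminates* if every infinite sequence has an initial segment $s$ with $A_s$ empty.

A *reversed array* with constant $\delta>0$ is a family $(x^i_m)_{i,m\in\mathbb N}$ in $B_X$ such that all the seminorms

$$\sigma_k(x,t):=\operatorname{Lim}_{m_k}\cdots\operatorname{Lim}_{m_1}\Big\|x+\sum_{i\le k}t_ix^i_{m_i}\Big\|$$

belong to $L_\delta$.

Thus a scheme repeatedly adjoins a vector, discards the types without a lower $\ell_1$ estimate, and cuts what remains into countably many closed pieces. In a reversed array, the outermost limit is taken along the last row, so that

$$\sigma_{k+1}=\operatorname{Lim}_m\,(\sigma_k)^{x_m^{k+1}}. \tag{2}$$

Recall that $X$ has the *Banach–Saks property* if every bounded sequence has a subsequence whose arithmetic means converge in norm. Such spaces are reflexive.

**Lemma 1.4.** (a) *If $X$ fails the Banach–Saks property, it contains a reversed array.*

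(b) *If $X$ contains a reversed array with constant $\delta$, no $\delta$-scheme terminates.*

*Proof.* (a) We take all rows equal to one sequence $(x_m)$. If $X$ is not reflexive, choose $(x_m)$ in $B_X$ with no weak cluster point. Its weak* limit $x^{**}$ along $\mathcal U$ lies outside $X$. By weak* lower semicontinuity of the norm, for $t\ge0$,

$$\sigma_k(x,t)\ge\Big\|x+\Big(\sum t_i\Big)x^{**}\Big\|\ge d(x^{**},X)\sum t_i .$$

If $X$ is reflexive, it contains a weakly null sequence with no Cesàro convergent subsequence. By Rosenthal's theorem (see [2]), there are then $\gamma>0$ and a weakly null sequence $(x_m)$ in $B_X$ such that $\|\sum_{m\in F}t_mx_m\|\ge\gamma\sum_{m\in F}|t_m|$ whenever $|F|\le\min F$. Hence $\sigma_k(x,t)\ge\gamma\sum t_i-\|x\|$. Also $\sigma_k(x,t)\ge\|x\|$ by weak lower semicontinuity. So $\delta=\gamma/2$ works.

(b) If $\sigma_k\in A_s$, then (2) shows that $\sigma_{k+1}\in A_{s,i}$ for some $i$. ∎

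## 2. CONSEQUENCES OF TYPE SMOOTHNESS

The obstructions come from the following lemma, in which $(e_j)$ is the unit vector basis of $\ell_1$.

**Lemma 2.1.** *Let $\sigma$ be a continuous seminorm on $X\times\ell_1$ such that, for some $\gamma>0$, one has $\sigma(x,t)\ge\gamma\sum t_i$ for all $x$ and all $t\ge0$. Suppose $\sigma(\cdot,t)^2$ is Fréchet differentiable for each $t$. Then there are $x\in X$, $t\in\ell_1$ and $\lambda>0$ with*

$$\sup_{u\in B_X}\sigma(x+\lambda u,t)<\inf_j\sigma(x,t+\lambda e_j). \tag{3}$$

*One may take $x$ in a prescribed dense set, $\lambda$ rational, and $t$ finitely supported with rational entries.*

*Proof.* The function $F(x,t):=\sigma(x,t)^2-\sum t_i$ is continuous and bounded below on the complete metric space $X\times\{t\in\ell_1:t\ge0\}$. Ekeland's principle [6] gives a point $(x,t)$ such that, throughout this space,

$$F(x',t')\ge F(x,t)-\tfrac14\big(\|x'-x\|+\|t'-t\|_1\big).$$

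The derivative of $\sigma(\cdot,t)^2$ at $x$ therefore has norm at most $1/4$. For small $\lambda>0$ it follows that

$$\sup_{u\in B_X}\sigma(x+\lambda u,t)^2\le\sigma(x,t)^2+\lambda/2.$$

On the other hand, $\sigma(x,t+\lambda e_j)^2\ge\sigma(x,t)^2+3\lambda/4$ for every $j$. This proves (3). Both sides of (3) are Lipschitzian in $(x,t,\lambda)$, which gives the last assertion. ∎

**Theorem 2.2.** *A Banach space with an equivalent type smooth norm contains no reversed array. In particular, it has the Banach–Saks property.*

*Proof.* The existence of a reversed array is unaffected by renorming, so we may assume that the given norm is type smooth. The seminorms $\sigma_k$ of a reversed array extend one another and define a continuous seminorm $\sigma$ on $X\times\ell_1$. Each $\sigma(\cdot,t)$ is a type, being a pointwise limit of functions $\|\cdot+y\|$ with $\|y\|\le\|t\|_1$. Lemma 2.1 yields (3), with $t$ supported in $\{1,\dots,k\}$ for some $k$. But (2) gives

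$$\sigma(x,t+\lambda e_{k+1})=\operatorname{Lim}_m\sigma(x+\lambda x_m^{k+1},t),$$

contradicting (3). The last assertion follows from Lemma 1.4. ∎

**Example.** Baernstein's space [1] is separable and reflexive but fails the Banach–Saks property. It can be renormed so that both its norm and the dual norm are Fréchet differentiable off $0$, as in [11, Corollary 3.2]. Nevertheless, for every equivalent norm, some distance function has no Fréchet supergradient at some point outside its set.

To see that the Banach–Saks property does not suffice, we use a permanence property.

**Proposition 2.3.** *If $X$ is separable and its norm is type smooth, then the norm of $L_2([0,1];X)$ is type smooth.*

*Proof.* For a type $\tau$, put $\Delta_\tau(v):=\tau(v)^2+\tau(-v)^2-2\tau(0)^2$. Then

$$0\le\Delta_\tau(v)\le(4\tau(0)+2\|v\|)\|v\|, \tag{4}$$

and type smoothness means that $\Delta_\tau(v)=o(\|v\|)$ for every $\tau$.

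Let $\Theta=\lim_n\|\cdot+g_n\|$ be a type on $L_2([0,1];X)$. Suppose $\Delta_\Theta(v_m)>\eta\|v_m\|$ for some $\eta>0$ and $v_m\to0$. We may assume that the functions $v_m$ are continuous and that $\sum\|v_m\|<\infty$. Then $G:=\sum_m\|v_m(\cdot)\|$ belongs to $L_2$.

The types on $X$ form a Polish space under pointwise convergence, in which the sets $\{\tau:\tau(0)\le R\}$ are compact. Let $\nu_n$ be the image of Lebesgue measure under $\omega\mapsto(\omega,\|\cdot+g_n(\omega)\|)$. The integrals $\int\tau(0)^2\,d\nu_n$ are bounded. By Prokhorov's theorem, a subsequence of $(\nu_n)$ converges weakly to a probability measure $\nu$. Its first marginal is Lebesgue measure, and $\int\tau(0)^2\,d\nu<\infty$.

For fixed $m$, the function $(\omega,\tau)\mapsto\Delta_\tau(v_m(\omega))$ is continuous. By (4), it is uniformly integrable with respect to the $\nu_n$. Thus

$$\Delta_\Theta(v_m)=\int\Delta_\tau(v_m(\omega))\,d\nu .$$

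Write the integrand as $q_m(\omega,\tau)\|v_m(\omega)\|$, with $q_m=0$ where $v_m(\omega)=0$. Type smoothness gives $q_m\to0$ almost everywhere, and (4) gives $q_m\le4\tau(0)+2G(\omega)$. Hence $q_m\to0$ in $L_2(\nu)$. By the Cauchy–Schwarz inequality, $\Delta_\Theta(v_m)=o(\|v_m\|)$, a contradiction. ∎

**Corollary 2.4.** *There is a separable space with the Banach–Saks property which has no equivalent type smooth norm.*

*Proof.* Schachermayer [12] constructed a separable space $X$ with the Banach–Saks property such that $L_2([0,1];X)$ fails it. Apply Proposition 2.3 and Theorem 2.2. ∎

We now strengthen Theorem 2.2 to a condition which will prove to be sufficient.

**Proposition 2.5.** *If a separable space $(X,\|\cdot\|)$ has an equivalent type smooth norm $|\cdot|$, then $(X,\|\cdot\|)$ has a terminating $\delta$-scheme for every $\delta>0$.*

*Proof.* Define $\sigma_z$ as $\tau_z$ was defined, using $|\cdot|$. Let $\mathcal P_k$ be the pointwise closure of $\{(\tau_z,\sigma_z):z\in B_X^k\}$, a compact metrizable space. For $P\subset\mathcal P_k$, let $P^+$ be the closure of $\{(\tau^u,\sigma^u):(\tau,\sigma)\in P,\ u\in B_X\}$.

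Fix a countable dense subset of $X$, and enumerate the triples $(x,t,\lambda)$ allowed in the last assertion of Lemma 2.1. To the $l$th triple associate

$$\Phi_l(\tau,\sigma):=\sup_{u\in B_X}\sigma(x+\lambda u,t).$$

This function is defined on $\mathcal P_k$ as soon as $t$ is supported in $\{1,\dots,k\}$. It is bounded and l.s.c., so the sets $\{\alpha<\Phi_l\le\beta\}$ are $F_\sigma$. Starting from $P_\varnothing=\mathcal P_0$, we can therefore choose closed sets with

$$\{(\tau,\sigma)\in P_s^+:\tau\in L_\delta\}=\bigcup_iP_{s,i}$$

and with the following property: when $|s|=k\ge1$, each of $\Phi_1,\dots,\Phi_k$ which is defined on $P_s$ has oscillation at most $1/k$ there. Let $A_s$ be the projection of $P_s$ on the first factor. By compactness $P_s^+$ projects onto $A_s^+$, so $(A_s)$ is a $\delta$-scheme.

Suppose the sets $P_0,P_1,\dots$ along some infinite branch are all nonempty. Setting the last scalar variable equal to $0$ maps $P_{k+1}$ continuously into $P_k$. The inverse limit of these compact sets is nonempty. It provides continuous seminorms $\tau,\sigma$ on $X\times\ell_1$ whose restrictions to $X\times\mathbb R^k$ form an element of $P_k$ for each $k$.

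Each $\sigma(\cdot,t)$ is a type for $|\cdot|$, and $\sigma$ dominates a positive multiple of $\tau$. By Lemma 2.1, inequality (3) holds for one of our triples, say the $l$th. For large $k$, however, the inclusion $P_{k+1}\subset P_k^+$ gives

$$\sigma(x,t+\lambda e_{k+1})\le\sup_{P_k}\Phi_l\le\sup_{u\in B_X}\sigma(x+\lambda u,t)+\frac1k .$$

This contradicts (3). ∎

## 3. EXISTENCE OF TYPE SMOOTH NORMS

In this section $X$ is separable. We write elements of $\ell_\infty(X)$ as $\mathbf z=(z_n)$ and identify $X$ with the constant sequences. Maps defined on $X$ or on $X^k$ act on sequences termwise.

The next lemma constructs a norm for which any failure of type smoothness produces linear forms with a common asymptotic maximizer on each of countably many prescribed sets.

**Lemma 3.1.** *Let $\mathcal E$ be a countable family of nonempty bounded subsets of $X$. If $X$ has no equivalent type smooth norm, then there are $\varepsilon>0$, $y^*\in B_{X^*}$ and linear forms $a_m$ on $\ell_\infty(X)$ such that:*

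(i) *$|a_m(\mathbf z)|\le\operatorname{Lim}_n\|z_n\|$ for all $\mathbf z$;*

(ii) *$a_m|_X\to y^*$ in the weak\* topology, while $\|a_m|_X-y^*\|\ge2\varepsilon$ for all $m$;*

(iii) *for each $E\in\mathcal E$ there is $\mathbf z\in E^{\mathbb N}$ with $\sup_{E^{\mathbb N}}a_m-a_m(\mathbf z)\to0$ as $m\to\infty$.*

*Proof.* Enlarge $\mathcal E$ to a family $(E_j)$ which contains $E_1=B_X$ and the sets $\{0,d\}$, for $d$ in a countable dense subset of $X$. Take $c_j>0$ with $c_1=1/2$ and $\sum c_j\operatorname{diam}E_j<\infty$. Put

$$B:=\Big\{\sum_jc_j\beta_j(z_j-z_j'):\ z_j,z_j'\in E_j,\ \beta_j\ge0,\ \sum\beta_j^2\le1\Big\}.$$

This set is bounded and symmetric, and it contains $B_X$. Its closed convex hull is the unit ball of an equivalent norm $|\cdot|$. With $\psi_j(a):=\sup_{E_j-E_j}a$, the dual norm is

$$|a|_*=\Big(\sum_jc_j^2\psi_j(a)^2\Big)^{1/2}\ge\|a\|.$$

By assumption, (1) holds for $|\cdot|$, with $\tau=\lim_n|\cdot+y_n|$ and $|y_n|=1$. We may suppose that $M:=4\sum|v_m|$ is finite. Let $a_{2m-1,n}$ and $a_{2m,n}$ be functionals of $|\cdot|_*$-norm one which norm $y_n+v_m$ and $y_n-v_m$, respectively. Both take a value at least $1-2|v_m|$ at $y_n$, and

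$$(a_{2m-1,n}-a_{2m,n})(v_m)\ge|y_n+v_m|+|y_n-v_m|-2.$$

Define $a_m(\mathbf z):=\operatorname{Lim}_na_{m,n}(z_n)$. Then (i) holds, and by (1) the sequence $(a_m|_X)$ is not norm convergent.

The continuous affine function $\sum_{m\le n}(1-a_{m,n}(\cdot))$ is at most $M$ at $y_n$. Hence it is at most $M+1$ at some point

$$u_n=\sum_jc_j\beta_{j,n}(z_{j,n}-z_{j,n}')\in B.$$

Each term $1-a_{m,n}(u_n)$ is nonnegative. Thus $\sum_m(1-a_m(\mathbf u))\le M+1$, and so $a_m(\mathbf u)\to1$.

In $\ell_2$ we have $1-\langle\beta,p\rangle\ge\frac12\|\beta-p\|^2$ whenever $\|\beta\|\le1=\|p\|$. Applying this to $p=(c_j\psi_j(a_{m,n}))_j$ and dropping nonnegative terms, we get, for each $j$,

$$1-a_{m,n}(u_n)\ge\tfrac12\big(\beta_{j,n}-c_j\psi_j(a_{m,n})\big)^2+c_j\beta_{j,n}\big(\psi_j(a_{m,n})-a_{m,n}(z_{j,n}-z_{j,n}')\big).$$

Fix $j$, and put $\beta:=\operatorname{Lim}_n\beta_{j,n}$ and $\Psi_m:=\operatorname{Lim}_n\psi_j(a_{m,n})$. The last inequality shows that $c_j\Psi_m\to\beta$. If $\beta>0$, it also shows that

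$$\Psi_m-a_m(\mathbf z_j-\mathbf z_j')\to0. \tag{5}$$

If $\beta=0$, then (5) still holds, since the expression lies between $0$ and $2\Psi_m$. For every $\mathbf z\in E_j^{\mathbb N}$ we have $a_m(\mathbf z-\mathbf z_j')\le\Psi_m$. So (5) gives (iii), with the sequence $\mathbf z_j$.

Finally, let $E_j=\{0,d\}$. Then $\Psi_m=|a_m(d)|$ converges, and (5) reads $|a_m(d)|-\kappa a_m(d)\to0$ for a fixed $\kappa\in\{-1,0,1\}$. Hence $a_m(d)$ converges. It follows that $(a_m|_X)$ has a weak* limit $y^*$. As the convergence is not in norm, a subsequence satisfies (ii). ∎

**Theorem 3.2.** *For a separable Banach space $X$ and any $h$ as above, the following are equivalent.*

(a) *For some equivalent norm, all the regularizations $f_r$ of proper l.s.c. functions are Fréchet superdifferentiable at all admissible points.*

(b) *$X$ has an equivalent type smooth norm.*

(c) *$X$ has a terminating $\delta$-scheme for every $\delta>0$.*

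*Proof.* By Propositions 1.2 and 2.5, only (c)⇒(b) remains. Assume (c). By Lemma 1.4, $X$ is reflexive, so $X^*$ is separable.

We first choose the family $\mathcal E$. Let $(d_j)$ be dense in $B_X$, and put $Q_j:=jB_X\cap\operatorname{span}(d_1,\dots,d_j)$. For $A\subset\mathcal T_k$, let $U_j(A)$ be the set of $z\in B_X^k$ for which some $\tau\in A$ satisfies

$$|\tau_z-\tau|\le1/j\quad\text{on }Q_j\times[-j,j]^k.$$

For each rational $\delta\in(0,1)$, fix a terminating $\delta$-scheme $(A_s)$. Define $E_s\subset B_X^{|s|}$ by letting $E_\varnothing$ consist of the empty tuple and setting

$$E_{s,i}:=\{(z,d_j):j\in\mathbb N,\ z\in E_s\cap U_j(A_s)\}.$$

This set does not depend on $i$. Put $\Lambda z:=\sum_i\delta^iz(i)$. Consider also the operators $Tx:=x-c^*(x)e$, where $c^*$ and $e$ run through countable dense subsets of $X^*$ and $X$. Let $\mathcal E$ consist of all nonempty sets $T\Lambda(E_s)$, as $\delta$, $s$ and $T$ vary.

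Suppose (b) fails, and apply Lemma 3.1. We may take $\varepsilon\le1$ rational. From now on $\delta:=\varepsilon/12$. Choose $T$ so that $\|y^*-y^*(e)c^*\|\le\varepsilon/8$. Put $b_m:=a_m\circ T$, and let $b:=\operatorname{Lim}_mb_m$ pointwise. By (i),

$$b_m(\mathbf z)=a_m(\mathbf z)-a_m(e)\operatorname{Lim}_nc^*(z_n).$$

Therefore (i) and (ii) give

$$|b(\mathbf z)|\le3\operatorname{Lim}_n\|z_n\|,\qquad\|b|_X\|\le\varepsilon/8,\qquad\operatorname{Lim}_m\|b_m|_X\|\ge\varepsilon. \tag{6}$$

By (iii), whenever $E_s$ is nonempty,

$$V_s:=\operatorname{Lim}_m\,\sup_{E_s^{\mathbb N}}\,b_m\circ\Lambda=\max_{E_s^{\mathbb N}}\,b\circ\Lambda. \tag{7}$$

We now construct an infinite branch of nonempty sets $A_s$. Suppose $s$ has length $k$ and has the following two properties, which are trivial for $k=0$.

1. The values $V_0=0,V_1,\dots,V_k$ of (7) at the initial segments of $s$ satisfy $V_i\ge V_{i-1}+\varepsilon\delta^i$.
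2. Some maximizer $\mathbf z\in E_s^{\mathbb N}$ in (7) satisfies $\operatorname{Lim}_n\tau_{z_n}\in A_s$.

The seminorms $\tau_{z_n}$ are equi-Lipschitzian, so they converge along $\mathcal U$ uniformly on compact sets. Hence, for each $j$, we have $(z_n,d_j)\in E_{s,1}$ for $\mathcal U$-almost all $n$. The remaining indices do not affect $b_m$. So $E_{s,1}$ is nonempty, and

$$\sup_{E_{s,1}^{\mathbb N}}b_m\circ\Lambda\ge b_m(\Lambda\mathbf z)+\delta^{k+1}\|b_m|_X\|.$$

By (6) and (7), the number $V_{k+1}:=V_{s,1}$ is at least $V_k+\varepsilon\delta^{k+1}$.

Take $\mathbf z'\in E_{s,1}^{\mathbb N}$ with $b(\Lambda\mathbf z')=V_{k+1}$, and put $\tau':=\operatorname{Lim}_n\tau_{z_n'}$. We claim that $\tau'\in A_s^+\cap L_\delta$.

Let $1\le i\le k+1$. The first $i-1$ components of $z_n'$ form an element of the set $E$ attached to the initial segment of $s$ of length $i-1$. Consequently

$$V_{i-1}+\varepsilon\delta^i\le V_{k+1}\le V_{i-1}+\delta^ib(\mathbf z'(i))+3\sum_{l>i}\delta^l,$$

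and so

$$b(\mathbf z'(i))\ge\varepsilon-6\delta=\varepsilon/2. \tag{8}$$

Let $t\ge0$ with $\sum t_i=1$. If $\|x\|\le2$, then (6) and (8) give $3\tau'(x,t)\ge\varepsilon/2-\varepsilon/4=3\delta$. If $\|x\|>2$, then $\tau'(x,t)\ge1$. By homogeneity, $\tau'\in L_\delta$.

Next write $z_n'=(z_n'',d_{j_n})$, where $z_n''\in U_{j_n}(A_s)$, and let $\tau_n\in A_s$ witness this membership. If $(j_n)$ were constant on a set of $\mathcal U$, then (6) would give $b(\mathbf z'(k+1))\le\varepsilon/8$, contrary to (8). Hence $j_n\to\infty$ along $\mathcal U$. Fix $t\in\mathbb R^k$, $\mu\in\mathbb R$ and $x$ in the span of the $d_j$. When $j_n$ is large, $(x+\mu d_{j_n},t)\in Q_{j_n}\times[-j_n,j_n]^k$, and therefore

$$\big|\tau_{z_n'}(x,t,\mu)-\tau_n(x+\mu d_{j_n},t)\big|\le1/j_n .$$

Thus $\tau'=\operatorname{Lim}_n(\tau_n)^{d_{j_n}}\in A_s^+$, which proves the claim.

It follows that $\tau'\in A_{s,i}$ for some $i$, and $(s,i)$ again has properties 1 and 2. The construction never stops, contradicting the termination of the scheme. ∎

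Recall that a norm is *asymptotically uniformly smooth* if

$$\sup_{\|x\|=1}\ \inf_Y\ \sup_{y\in B_Y}\|x+\lambda y\|=1+o(\lambda)\qquad(\lambda\to0_+),$$

where $Y$ runs through the closed subspaces of finite codimension.

**Corollary 3.3.** *Every separable reflexive space with an asymptotically uniformly smooth norm has an equivalent type smooth norm.*

*Proof.* Given $\delta>0$, put $\eta:=\delta/4$. There is $\lambda>0$ such that

$$\limsup_m\|x+\lambda v_m\|\le\max(\|x\|,1)+\eta\lambda \tag{9}$$

for every $x$ and every weakly null sequence $(v_m)$ in $2B_X$. For $\|x\|\ge1$ this follows from the definition by homogeneity, and for $\|x\|<1$ it then follows by convexity. For $c\in X$, consider the closed set

$$G_k(c):=\{\tau\in\mathcal T_k:\ \tau(x,\lambda,\dots,\lambda)\le\max(\|x+c\|,1)+2k\eta\lambda\ \text{ for all }x\}.$$

Any $\tau\in G_k(c)^+$ is a limit of a sequence $(\tau_m)^{u_m}$, with $\tau_m\in G_k(c)$ and $(u_m)$ weakly convergent to some $u\in B_X$. By (9),

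$$\tau(x,\lambda,\dots,\lambda)\le\max(\|x+c+\lambda u\|,1)+(2k+1)\eta\lambda.$$

Hence $G_k(c)^+$ is covered by the sets $G_{k+1}(c')$, with $c'$ in a countable dense subset of $X$. Since $\mathcal T_0=G_0(0)$, there is a $\delta$-scheme in which every set of level $k$ lies in some $G_k(c)$. If $G_k(c)$ meets $L_\delta$, taking $x=-c$ gives $k\delta\lambda\le1+k\delta\lambda/2$. So all sets of level $k>2/(\delta\lambda)$ are empty. ∎

For instance, $(\sum_n\ell_1^n)_{\ell_2}$ has an equivalent type smooth norm, although it is not superreflexive.

The space $X$ has *strongly separable types* if its set of types is separable for uniform convergence on bounded sets [8]. For such spaces Theorem 2.2 has a converse.

**Corollary 3.4.** *A separable space with strongly separable types has an equivalent type smooth norm if and only if it contains no reversed array.*

*Proof.* Necessity is Theorem 2.2. For sufficiency, give $\mathcal T_k$ the metric

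$$\mathrm d(\tau,\tau'):=\sup\{|\tau(x,t)-\tau'(x,t)|:\|x\|+\|t\|_1\le3\}.$$

Each $\tau$ defines a Lipschitzian map $t\mapsto\tau(\cdot,t)|_{3B_X}$ from a compact ball of $\mathbb R^k$ into a fixed separable metric space. Hence $(\mathcal T_k,\mathrm d)$ is separable. Its closed balls are pointwise closed. So, for each $\delta>0$, there is a $\delta$-scheme whose sets of level $k\ge1$ have $\mathrm d$-diameter at most $2^{-k-1}\delta$.

Suppose the sets $A_0,A_1,\dots$ along some branch are all nonempty. This forces $\delta\le1$. Choose $\tau_k\in A_k$, and write

$$\tau_{k+1}=\lim_m(\tau_{k,m})^{x_m^{k+1}},\qquad\tau_{k,m}\in A_k,\quad x_m^{k+1}\in B_X.$$

Let $\sigma_k$ be the iterated limits associated with $(x^i_m)$. By (2),

$$\mathrm d(\sigma_{k+1},\tau_{k+1})\le\mathrm d(\sigma_k,\tau_k)+\operatorname{diam}A_k.$$

Thus $\mathrm d(\sigma_k,\tau_k)\le\delta/2$ for all $k$. For $t\ge0$ with $\sum t_i=1$, we get $\sigma_k(x,t)\ge\delta/2$ if $\|x\|\le2$, while $\sigma_k(x,t)\ge1$ otherwise. So $(x_m^i)$ is a reversed array. If there is no such array, the scheme terminates and Theorem 3.2 applies. ∎

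We have not determined whether the assumption on the types can be removed from Corollary 3.4.

Finally, $X$ is *stable* if $\lim_m\lim_n\|x_m+y_n\|=\lim_n\lim_m\|x_m+y_n\|$ for all bounded sequences for which these limits exist [9]. A separable stable space has strongly separable types (see [8, 9]). Moreover, if $(x_m)$ and $(y_n)$ generate the types $\alpha$ and $\beta$, and $\theta\in[0,1]$, then

$$(\alpha*_\theta\beta)(x):=\lim_m\lim_n\|x+\theta x_m+(1-\theta)y_n\|$$

defines an operation on types which is separately continuous for pointwise convergence [9].

**Corollary 3.5.** *A separable stable space has an equivalent type smooth norm if and only if it is reflexive.*

*Proof.* By Theorem 2.2 and Corollary 3.4, it suffices to show that a reflexive stable space contains no reversed array. Suppose it contains one, with constant $\delta$ and associated seminorm $\sigma$. Let $S_j$ be the pointwise closure of the types $\sigma(\cdot,t)$, where $t$ is a finitely supported probability vector on $\{j,j+1,\dots\}$. The set $S:=\bigcap_jS_j$ is compact and nonempty, and its elements are bounded below by $\delta$.

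If the support of $t$ precedes that of $t'$, then

$$\sigma(\cdot,t')*_\theta\sigma(\cdot,t)=\sigma(\cdot,\theta t'+(1-\theta)t).$$

Passing to the limit first in $t'$ and then in $t$, we see that $S$ is closed under each operation $*_\theta$. By compactness, $S$ has a minimal element $\alpha$ for the pointwise order. Convexity of the norm gives $\alpha*_\theta\alpha\le\alpha$, so $\alpha*_\theta\alpha=\alpha$ for all $\theta$.

Let $(y_n)$ be a weakly convergent sequence generating $\alpha$, with weak limit $y$. Since $\|y_n-y\|\to\alpha(-y)\ge\delta$, the sequence $x_n:=(y_n-y)/\|y_n-y\|$ is defined for large $n$, normalized and weakly null. It satisfies

$$\lim_m\lim_n\|x+\beta_1x_m+\beta_2x_n\|=\lim_m\|x+(\beta_1+\beta_2)x_m\|\qquad(x\in X,\ \beta_1,\beta_2\ge0).$$

By a result of Maurey and Rosenthal (see [10, Lemma 2.3(a)]), no normalized sequence satisfying these identities is weakly null. This is a contradiction. ∎
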